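# One Unguided Denoising Step per Observation: Filtering Concentrated, Slowly Varying Systems under Gaussian Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolling diffusion filters assimilate data by re-noising and denoising a window of recent frames. Their existing guarantee needs infinitely many passes per observation, exact *conditional* denoising and strong mixing. We give a rolling filter that evaluates an *unconditional* denoiser once per observation, with no guidance and no weights, and analyze it in high dimension $d$.

We assume that the state process is stationary and bounded and satisfies exponential concentration of measure. It need not be Markov, mixing, or a product over coordinates. It is observed through independent Gaussian matrices in Gaussian noise of size $\sigma$. We also assume an exact denoiser and a noisy copy of the initial window.

Suppose that the state moves by $\omega$ per coordinate per step, and take any fraction of the sensors below $(1+\omega/\sigma)^{-2}$. With a suitable noise schedule, and for $e^{cd}$ steps, our filter's local marginals are as accurate as those of the exact window posterior computed from these sensors. Accuracy is measured by average energy distance to the true filter, up to any fixed tolerance. The same comparison holds with the entire observation history, up to a predictive-information term. The proof extends the replica formula for random linear estimation to all bounded, exponentially concentrated priors.

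## 1 Introduction

Diffusion models are attractive priors for data assimilation because they are trained once, without observations. The difficulty is to condition them afterwards. Guidance methods (Chung et al., 2023; Rozet & Louppe, 2023) approximate the conditional score, and no efficient method can sample every posterior if one-way functions exist (Gupta et al., 2024). Importance weights are consistent but collapse in high dimension (Bengtsson et al., 2008).

Rolling Diffusion Data Assimilation (RDA; Anonymous, 2026) exploits the sequential structure of the problem. It carries a noisy window from one time to the next and revises the past frames in it. With exact conditional denoising and $K\to\infty$ passes per observation, its output converges to the posterior given the observations in the window. Under strong mixing, this posterior is close to the filter. However, the limit erases the window carried over from the previous time, and the hypothesis assumes that conditioning is already solved. The experiments use $K=1$ and an unconditional network.

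We ask whether the carried window can itself do the conditioning: *can one unconditional denoising step per observation compete with the exact posterior?* We prove that it can, for stationary, concentrated, slowly varying systems observed through Gaussian matrices and given a warm start. The argument has three parts.

1. **Gaussian copies dominate the observations** (Theorems 3 and 4). For every bounded concentrated prior, we identify per-frame noise levels at which a Gaussian-noised window predicts local marginals at least as well as the actual observations. This rests on a replica formula that needs no product structure.
2. **Editing maintains these noise levels** (Theorem 2). They can be out of reach for message passing from a cold start. Once reached, they are restored by one editing step after each shift of the window.
3. **Truncation is controlled by information.** The cost of a finite window is bounded by the predictive information of the process, so no mixing condition is needed.

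Theorem 1 combines the three parts.

## 2 Preliminaries

We write $x_{a:b}=(x_a,\dots,x_b)$ and $|\cdot|$ for the Euclidean norm. The positive parameters $R,\sigma,\alpha,\omega$ and the window length $H$ are fixed as $d\to\infty$. Constants $C,c>0$ do not depend on $d$ or on the time $n$. Set
$$\kappa=(1+\omega/\sigma)^2,\qquad \ell(e)=\log(1+e/\sigma^2).$$

### 2.1 Data assimilation

For each $d$, a process $(x_n)_{n\in\mathbb Z}$ in $\mathbb R^d$ is observed through $Y_n=(A_n,y_n)$, where
$$y_n=A_nx_n+\sigma\eta_n,\qquad n\ge1. \tag{1}$$
The matrix $A_n$ has $\lfloor\alpha d\rfloor$ rows and $\mathcal N(0,1/d)$ entries, and $\eta_n$ is standard Gaussian. All entries and noises are independent of each other and of the state.

**Assumption 1 (State process).**

(i) The process is stationary and $|x_n|^2\le R^2d$.

(ii) $\mathbb E|x_1-x_0|^2\le\omega^2d$.

(iii) For every $\delta>0$ there is $c>0$ such that, for all large $d$ and all 1-Lipschitz $F$,
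$$\mathbb P\big(|F(x_{1:H+1})-\mathbb EF(x_{1:H+1})|>\delta\sqrt d\big)\le e^{-cd}.$$

A *copy of $x$ at level $s$* is $x+\xi/\sqrt s$, with $\xi$ a fresh standard Gaussian vector. Level $0$ means no information. The **warm start** consists of copies of $x_{1-H},\dots,x_0$ at level $\alpha/\sigma^2$.

The filter $\pi_n$ is the law of $x_n$ given the warm start and $Y_{1:n}$. Let $P_n$ be the mean squared error per coordinate of its mean. For $\beta\le\alpha$, let $Y_n^\beta$ retain the first $\lfloor\beta d\rfloor$ rows of $Y_n$. We use two benchmarks:

- $\pi_n^{\beta,H}$ is the law of $x_n$ given $Y^\beta_{n-H+1:n}$. This is the $K\to\infty$ limit of idealized RDA with these sensors and this observation window.
- $\pi_n^\beta$ is the law of $x_n$ given the warm start and $Y^\beta_{1:n}$.

Finally, let $\zeta_n$ be copies of $x_n$ at level $S=2(2+\sqrt\alpha)^2/\sigma^2$. The **predictive information** is
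$$B_H=d^{-1}I(\zeta_{\le0};\zeta_{1:H}).$$

### 2.2 Unconditional denoising

A *profile* is a vector $s\in[0,\infty)^H$. Let $z^s$ consist of copies of $x_i$ at levels $s_i$, for $1\le i\le H$. Define
$$D_i^s(z)=\mathbb E[x_i\mid z^s=z],\qquad e_i(s)=d^{-1}\mathbb E|x_i-D_i^s(z^s)|^2,\qquad J(s)=d^{-1}I(x_{1:H};z^s).$$
The denoiser $D^s$ is what rolling diffusion learns (Ruhe et al., 2024). Unguided reverse diffusion started at $z$ samples the law of $x_{1:H}$ given $z^s=z$.

Each $e_i$ is nonincreasing in every level. The I–MMSE identity (Guo et al., 2005) states that
$$\partial J/\partial s_i=e_i/2. \tag{2}$$
Hence $J$ is concave in each level. These facts also hold when further observations are included in the conditioning.

### 2.3 Metrics

Following Rebeschini & van Handel (2015a), we judge high-dimensional laws by their local marginals. Fix $k\ge1$ and, for each $d$, a collection $\mathcal B$ of disjoint $k$-tuples of coordinates. Fix also a kernel
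$$\gamma(a)=\int_{\mathbb R^k}(1-\cos t\cdot a)\,\mu(dt),\qquad \mu\ge0,\quad\int\min(1,|t|^2)\,\mu(dt)<\infty.$$
For a random law $q$, draw $X,X'\sim q$ and $\bar X,\bar X'\sim\pi_n$ conditionally independently, and set
$$\mathrm{ED}_n(q)=\frac kd\sum_{b\in\mathcal B}\mathbb E\Big[\gamma(X_b-\bar X_b)-\tfrac12\gamma(X_b-X'_b)-\tfrac12\gamma(\bar X_b-\bar X'_b)\Big].$$
With $k=1$, all coordinates included and $\gamma(a)=|a|$, this is the expectation of the sliced energy distance used to evaluate RDA. For a law computed from the data, it is then also the excess continuous ranked probability score over the true filter.

## 3 Method

### 3.1 Editing a frame

RDA re-noises a sample and then steers the denoiser toward the data. We instead build the noisy frame from the data, so that the denoiser needs no steering. A better estimate of a frame lets us extract a less noisy copy from the same observation.

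Fix a margin $r>1$. For a frame with observation $(A,y)$, split the rows of $(\sqrt dA,y)$ into two parts. The main block $(G,y^0)$ has $M_0=\lfloor\alpha d/r\rfloor$ rows. The rest form $H$ batches $(G^j,y^j)$ of the largest possible common size $M_1$.

**Step 0.** Set
$$u_0=y^0/|y^0|,\qquad \hat\tau_0^2=|y^0|^2/M_0,\qquad b_0=\sqrt{M_0/d}\,/\hat\tau_0,\qquad o_0=G^\top u_0.$$

**Step $j\ge1$, given an estimate $m$ of the frame.** Choose a unit vector $v_j\perp v_1,\dots,v_{j-1}$ with $m\in\operatorname{span}(v_1,\dots,v_j)$. Let $\Pi_j$ project onto the orthogonal complement of this span. Let $u_j$ be the normalized component of $Gv_j$ orthogonal to $u_0,\dots,u_{j-1}$. Set
$$\hat a_j=\frac{y^j\cdot G^jv_j}{M_1},\qquad \hat\tau_j^2=\hat\tau_{j-1}^2-\hat a_j^2,\qquad b_j=\sqrt{\frac{M_0}d}\,\frac{\hat a_j}{\hat\tau_j\hat\tau_{j-1}},$$
$$o_j=-\Pi_jG^\top u_j+b_j\sqrt d\sum_{l=1}^j\hat a_lv_l.$$
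Each $\hat a_j$ is clipped to $[-R,R]$, and each $\hat\tau_j^2$ to $[\sigma^2,\sigma^2+R^2]$, as soon as it is computed. Appendix A shows that $o_j$ is close to $b_jx$ plus fresh standard Gaussian noise.

**Re-noising to level $s$ after step $j$.** Put $T_l=b_0^2+\dots+b_l^2$ and $T_{-1}=0$. With a fresh standard Gaussian $\xi$, output
$$z=\sum_{l=0}^jw_lo_l+\Big(\frac1s-\sum_{l=0}^jw_l^2\Big)^{1/2}\xi,\qquad w_l=\frac{\min(T_l,rs)-\min(T_{l-1},rs)}{rs\,b_l}, \tag{3}$$
where $0/0=0$. We always have $\sum w_l^2\le1/(rs)$. If $T_j\ge rs$, then $\sum w_lb_l=1$.

A warm-start frame has only a step 0. For it, $b_0=\sqrt\alpha/\sigma$ and $o_0$ is $b_0$ times the given copy.

### 3.2 The rolling filter

**Algorithm 1.** The inputs are a profile $s$ and a denoiser $D=(D_1,\dots,D_H)$. Put $D_{H+1}=D_H$. At time $n$, frame $n-H+i$ occupies position $i$. For $n=0,1,2,\dots$:

1. If $n\ge1$, perform step 0 on frame $n$. Then perform the next step on every observed frame in the window, using the estimate $D_{i+1}(z^{(n-1)})$ at position $i$.
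2. Re-noise position $i$ to level $s_i$, for each $i$. Call the resulting window $z^{(n)}$.
3. Evaluate $D(z^{(n)})$ and commit $\hat x_n=D_H(z^{(n)})$.

Each observation costs one denoiser evaluation and $O(H)$ matrix–vector products. The analysis distribution is
$$q_n=\mathbb P(x_H\in\cdot\mid z^s=z)\big|_{z=z^{(n)}}.$$
Drawing an ensemble member from $q_n$ takes an additional unguided reverse diffusion. Ensemble members are never fed back.

### 3.3 Filtering accuracy

Fix $0<\beta<\alpha/\kappa$ and define $r>1$ by $r^6\kappa\beta=\alpha$. The map $s\mapsto(r\beta/(\sigma^2+e_i(s)))_i$ is monotone on $[0,r\beta/\sigma^2]^H$. By Tarski's fixed-point theorem, it has a greatest fixed point $s^\star$, and
$$s_i(\sigma^2+e_i(s))\le r\beta\ \text{ for all }i\quad\Longrightarrow\quad s\le s^\star. \tag{4}$$

**Theorem 1.** *Suppose that Assumption 1 holds, the observations follow (1), and the warm start is given. Fix $\beta$ as above, a metric from Section 2.3, and $\varepsilon>0$. Run Algorithm 1 with profile $s=\lambda s^\star$ and the exact unconditional denoiser $D^s$.*

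*There is $c>0$ such that, for all large $d$ and all $\lambda\in[1,r]$ outside a set of relative measure at most $\varepsilon$, the following bounds hold for every $H\le n\le e^{cd}$:*
$$\mathrm{ED}_n(q_n)\le\mathrm{ED}_n(\pi_n^{\beta,H})+\varepsilon, \tag{5}$$
$$\mathrm{ED}_n(q_n)\le\mathrm{ED}_n(\pi_n^{\beta})+C_\star\frac{B_H}H+\varepsilon, \tag{6}$$
$$\ell\big(d^{-1}\mathbb E|\hat x_n-x_n|^2\big)\le\frac\alpha\beta\big(\ell(P_n)+\log\kappa\big)+\frac{2B_H}{\beta H}+\varepsilon. \tag{7}$$
*The constant $C_\star$ depends only on $R,\sigma,\alpha,\omega,\beta,k,\gamma,\varepsilon$. The exceptional set may depend on $d$ and on the metric.*

*Proof.* See Appendix D. □

By (5), one unconditional step matches infinitely many exact conditional passes, at the price of a factor just above $\kappa$ in the number of sensors. This factor tends to 1 when a mean-square continuous system is observed more and more often at a fixed noise level $\sigma$.

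The bound (7) compares with the true filter using *all* the sensors. Let $\omega/\sigma\to0$, $\beta/\alpha\to1$, $B_H/(\alpha H)\to0$ and $\varepsilon\to0$, with $R$ and $\sigma$ fixed. Then the excess over $P_n$ vanishes. By orthogonality, this excess is the mean squared distance per coordinate between $\hat x_n$ and the filter mean.

## 4 Related Works

**Generative assimilation.** The editable window and the question of what its warm start achieves come from Anonymous (2026). Windowed generative filters are also studied by Wikingsson et al. (2026) and Morzfeld & Hodyss (2026). Marthi et al. (2002) revise past states by MCMC under a mixing condition. Rebeschini & van Handel (2015a) prove dimension-free bounds for local particle filters with weak interactions and local observations. Here the observations are dense and no interaction graph is assumed.

**Message passing.** Algorithm 1 is an orthogonalized form of approximate message passing (AMP; Donoho et al., 2009). Ziniel & Schniter (2013) apply AMP to time-varying sparse signals with independent coordinates and report near-optimal performance numerically. Manoel et al. (2017) treat streaming observations of a static signal. Metzler et al. (2016) use general denoisers in AMP, and Berthier et al. (2020) derive state evolution for Lipschitz ones. State evolution describes the algorithm, but does not compare it with the posterior.

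Appendix A uses Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011). Its exact decomposition and change of measure are closest to the analysis of sparse superposition codes by Barron & Cho (2012).

**Spatial coupling.** A seed can carry message passing through its hard phase when the sensing matrix is designed for this purpose (Kudekar et al., 2011; Krzakala et al., 2012; Donoho et al., 2013). We use the same mechanism, with the coupling supplied by the dynamics.

**Replica formulas.** For product priors, the formula in Theorem 3 is due to Reeves & Pfister (2019) and Barbier et al. (2020). Extensions cover special structures, such as generative networks with random weights (Gabrié et al., 2018). We know of no earlier version that assumes only boundedness and concentration. Our proof uses the row-by-row viewpoint of Reeves and Pfister and the contact-point method for Hamilton–Jacobi equations (Dominguez & Mourrat, 2024). Lemma 3 is related to the entropy argument of Rebeschini & van Handel (2015b).

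## 5 Examples

### 5.1 Systems covered

Assumption 1(iii) holds for independent, uniformly bounded components of fixed dimension, whatever their dynamics. Indeed, by the bounded-differences inequality, all but $e^{-cd}$ of the mass lies within Hamming distance $\delta d$ of any set of probability at least $1/2$. It therefore lies within Euclidean distance $C\sqrt{\delta d}$ of that set.

The property passes to images under maps whose Lipschitz constants do not depend on $d$. For example, many independent stationary Lorenz–63 systems may be mixed by any Lipschitz nonlinear decoder. The property also holds whenever the window law satisfies a dimension-free logarithmic Sobolev inequality.

If $x_n$ is a function of a Markov chain on $Q^d$ states, then $B_H\le\log Q$, however slowly the chain mixes. For independent, identically distributed stationary components, $B_H$ does not depend on $d$. It is then $o(H)$, because block entropy divided by block length converges to the entropy rate.

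### 5.2 Effect of the warm start and of editing

Let the coordinates be independent. Each holds a uniform sign for $L$ steps and then draws a new one, with a uniformly random phase. Take $\alpha=1/(4L)$, $L\ge50/\sigma^2$ and $H\ge L\log(4L)$. Then $R=1$, $\omega^2=2/L$ and $\kappa<2$, so $\beta=\alpha/2$ is allowed.

**Our filter.** The entropy of a window is at most $\log L+(H/L+2)\log2\le2H/L$ per coordinate. Equation (18) below then bounds the error of Algorithm 1 by $C\sigma^2$, with $C$ absolute. This tends to zero with $\sigma$.

**Cold start.** Iterate the state evolution $s_i\leftarrow\alpha/(\sigma^2+e_i(s))$ from $s=0$. If $s\le2\alpha$, each sign is observed at total level at most $1/2$. A sign observed at level $a$ has error at least $1-a$, because the derivative of this error is minus the mean squared posterior variance. Thus $e_i(s)\ge1/2$, even given the phases, and the next profile again satisfies $s\le2\alpha$. The error stays at least $1/2$ for any number of passes.

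**No editing.** Give the filter $x_{\le0}$ exactly, but freeze frame $m$ at level $s_m=\alpha/(\sigma^2+F_m)$, where $F_m$ is its forecast error on arrival. By (2), $N$ frames provide information at most $\sum s_mF_m/2\le N/(8L)$ per coordinate. Conditioning on the phases can only lower this information. Given the phases, the new signs are independent, and a sign with posterior mean $\hat m$ accounts for information at least $\mathbb E\hat m^2/2$. The new signs cover at least $N-L$ frames, so the average error is at least $3/4-L/N$.

These two lower bounds concern the stated recursions, not all algorithms.

## 6 Conclusion

For stationary, concentrated, slowly varying systems under Gaussian sensing, an editable window with a warm start can replace conditional denoising. The resulting local marginals compete with exact posteriors for exponentially long times.

We do not treat fixed masks or nonlinear sensors, so the theorem does not cover the RDA experiments. It controls local marginals on average, not the joint law. Concentration excludes systems whose macroscopic statistics fluctuate. We also make no attempt to optimize $C_\star$, $c$, or the dimension beyond which the bounds apply.

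## A Tracking with an arbitrary denoiser

We first show that events which are rare on Gaussian-noised training windows remain rare while the filter runs. This appendix allows any measurable denoiser, including a learned one. Write $\mathbb P^\circ$ for the law of $(x_{1:H+1},z^s)$.

**Theorem 2 (Tracking).** *Suppose that Assumption 1(i) holds, the observations follow (1), and the warm start is given. Let $0<s_-\le s_i\le\alpha/(r^3\sigma^2)$ for all $i$, and let $p$ be the $\mathbb P^\circ$-probability of*
$$\mathcal F=\big\{s_i\big(\sigma^2+d^{-1}|x_{i+1}-D_{i+1}(z)|^2\big)>\alpha/r^3\text{ for some }1\le i\le H\big\}.$$
*For all large $d$, all $n\ge0$ and all events $\mathcal E$, Algorithm 1 satisfies*
$$\mathbb P\big((x_{n-H+1:n+1},z^{(n)})\in\mathcal E\big)\le C(n+1)(p+e^{-d})^c+C(\mathbb P^\circ(\mathcal E)+e^{-d})^c.$$
*The constants depend only on $H,R,\sigma,\alpha,r,s_-$.*

*Proof.* Condition on the whole state trajectory, and order the steps of all frames as they are executed.

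**The law of one step.** For a frame $x$, put
$$\theta=x/\sqrt d,\quad \Pi_0=I,\quad \theta_j=\Pi_j\theta,\quad a_j=\theta\cdot v_j,\quad \tau_j^2=\sigma^2+|\theta_j|^2,\quad \Sigma_j=\Pi_j-\theta_j\theta_j^\top/\tau_j^2.$$
Set $c_0=1/\tau_0$ and $c_j=a_j/(\tau_j\tau_{j-1})$. Since $\tau_{j-1}^2=\tau_j^2+a_j^2$, we have $\sum_{l\le j}c_l^2=\tau_j^{-2}$.

Let the columns of $Q_j$ be an orthonormal basis of $\{u_0,\dots,u_j\}^\perp$. We claim that, given everything revealed so far, the remainder $G_j=Q_j^\top G\Pi_j$ has independent $\mathcal N(0,\Sigma_j)$ rows. Moreover, the remainders of different frames and the unused batches are conditionally independent.

At step 0, reveal $y^0$. Row $i$ of $G$ then has law $\mathcal N(y_i^0\theta/\tau_0^2,\Sigma_0)$. Rotate the rows so that the first is $u_0^\top G$. The other rows are centered and independent of the first, which proves the claim for $j=0$.

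At step $j\ge1$, the vector $v_j$ is a function of what has been revealed. For a row $g$ of $G_{j-1}$, Gaussian regression gives
$$g\cdot v_j\sim\mathcal N(0,\tau_j^2/\tau_{j-1}^2),\qquad \Pi_jg\mid g\cdot v_j\ \sim\ \mathcal N\big(-(g\cdot v_j)a_j\theta_j/\tau_j^2,\ \Sigma_j\big).$$
Reveal $G_{j-1}v_j$ and rotate the rows in the same way. This proves the claim.

The same computation shows that $G^\top u_0$ (for $j=0$) and $-\Pi_jG^\top u_j$ (for $j\ge1$) have the form
$$\chi_jc_j\theta_j+\Sigma_j^{1/2}\xi_j.$$
Here $\chi_j$ is a chi variable with $M_0-j$ degrees of freedom. After enlarging the probability space, $\xi_j$ is standard Gaussian and independent of the past, of $\chi_j$, and of the batch used at step $j$. In particular, $b_j$ is known before $\xi_j$ is revealed. Therefore $o_j=b_jx+\xi_j+\Delta_j$, where
$$\Delta_j=(\chi_jc_j-\sqrt d\,b_j)\theta_j+b_j\sqrt d\sum_{l=1}^j(\hat a_l-a_l)v_l+(\Sigma_j^{1/2}-I)\xi_j.$$
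For a warm-start frame, $\Delta_0=0$ and $T_0\ge rs_i$ for every $i$.

**Regular steps.** Call a step $\Lambda$-regular if
$$|\chi_j-\sqrt{M_0}|\le\Lambda,\qquad \sqrt d\,|\hat a_j-a_j|\le\Lambda,\qquad |(\Sigma_j^{1/2}-I)\xi_j|\le\Lambda,$$
omitting the middle condition for $j=0$. The matrix $\Sigma_j^{1/2}-I$ has rank at most $H+1$ and norm at most 1. Before clipping, $\hat a_j$ is an average of $M_1\ge cd$ independent subexponential variables with mean $a_j$. Gaussian concentration and Bernstein's inequality show that a step is irregular with probability at most $Ce^{-c\Lambda^2}$, for $1\le\Lambda\le\sqrt d$.

All the formulas for $b_l$ are Lipschitz on the clipped ranges. Thus, if steps $0,\dots,j$ of a frame are regular,
$$\max_{l\le j}|\Delta_l|\le C\Lambda,\qquad T_j\ge\frac{\alpha}{r\tau_j^2}-\frac{C\Lambda}{\sqrt d}. \tag{8}$$

Let $\mathcal G_n$ be the event that all steps through time $n$ are $\Lambda$-regular and that $\mathcal F$ did not occur before time $n$. The estimate $m$ used at step $j$ satisfies $\tau_j^2\le\sigma^2+|x-m|^2/d$. On $\mathcal G_n$, the observed frame at position $i$ therefore has
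$$T_j\ge r^2s_i-C\Lambda/\sqrt d\ge rs_i,$$
provided that $\Lambda\le c\sqrt d$ with $c$ small.

**An exactly Gaussian window.** With the weights and fresh noise in (3) at time $n$, define for each frame
$$z^\circ=x+\sum_lw_l\xi_l+\Big(\frac1{s_i}-\sum_lw_l^2\Big)^{1/2}\xi.$$
Each coefficient is known before the Gaussian vector it multiplies. Each vector belongs to one frame, and the squared coefficients of frame $i$ sum to $1/s_i$.

Let $N_i$ and $V_i$ denote the running noise sum and the running sum of squared coefficients of frame $i$. For any vectors $t_i$, the process $\exp\sum_i(\mathrm i\,t_i\cdot N_i+|t_i|^2V_i/2)$ is a bounded martingale. Its final value identifies the joint characteristic function: the noises are independent $\mathcal N(0,I/s_i)$ vectors, given the states. So $(x_{n-H+1:n+1},z^\circ)$ has law exactly $\mathbb P^\circ$.

**Change of measure.** On $\mathcal G_n$, equation (8) gives $|z^{(n)}-z^\circ|\le C\Lambda$. Both this difference and $\mathcal G_n$ are determined before the fresh noise at time $n$ is drawn. That noise has variance at least $(1-1/r)/s_i\ge c$. The likelihood ratio for the shift thus has conditional second moment at most $e^{C\Lambda^2}$. By Cauchy–Schwarz, now averaging over the states as well,
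$$\mathbb P(\mathcal G_n,\ \mathcal E\text{ occurs at time }n)\le e^{C\Lambda^2}\mathbb P^\circ(\mathcal E)^{1/2}. \tag{9}$$
Taking $\mathcal E=\mathcal F$ and summing over the first failure time gives
$$\mathbb P(\mathcal G_n^c)\le(n+1)\big(Ce^{-c\Lambda^2}+e^{C\Lambda^2}\sqrt p\big).$$
Choose $\Lambda^2$ to be a small multiple of $-\log(p+e^{-d})$. This yields the first term of the theorem.

The bound on the shift involves only the at most $H(H+1)$ steps of the current window. Require these steps also to be $\Lambda'$-regular, at a cost $Ce^{-c\Lambda'^2}$. Then (9) holds on the smaller event with $\Lambda'$ in place of $\Lambda$. Choosing $\Lambda'^2$ to be a small multiple of $-\log(\mathbb P^\circ(\mathcal E)+e^{-d})$ yields the second term. If either choice is below 1, the theorem is trivial for large $C$. □

## B Mutual information for concentrated priors

In this appendix, $x=(x_0,\dots,x_H)$ is any random vector with the concentration property in Assumption 1(iii). For $i\ge1$, the block $x_i$ lies in $\mathbb R^d$ and $|x_i|^2\le R^2d$. The auxiliary block $x_0$ has dimension and squared norm at most $Cd$. Stationarity is not needed.

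The *data* consist of a copy of each $x_i$ at level $s_i$, together with $m_i\le\alpha d$ rows of type (1) for each $i\ge1$. Write
$$f(m,s)=d^{-1}I(x;\text{data}),\qquad J(s)=f(0,s).$$
Let $\bar x$ be the posterior mean, and let $x'$ be a conditionally independent posterior sample. Set $E_i(s)=d^{-1}\mathbb E|x_i-\bar x_i|^2$. All estimates below are uniform in $m$ and over bounded sets of profiles.

### B.1 Concentration of posterior errors

**Lemma 1.** *Fix $s_->0$ and $0<\eta<1/4$, and suppose that $s_i\ge s_-$. Obtain $s^\pm$ by multiplying $s_i$ by $(1\pm\eta)^2$, and put $\Gamma=E_i(s^-)-E_i(s^+)$. With probability $1-o(1)$,*
$$\big|d^{-1}|x_i-x_i'|^2-2E_i(s)\big|+\big|d^{-1}|x_i-\bar x_i|^2-E_i(s)\big|\le C_0(\Gamma+\eta).$$
*The constant $C_0$ depends only on the norm bound of the block. If $m=0$, the probability is at least $1-e^{-cd}$ for large $d$.*

*Proof.* Let $\xi_j$ be the noise of the copies, and let $(A_j,\eta_j)$ be the rows and their noise. Writing $u=x'-x$ for the integration variable, set
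$$F_s=\log\int\exp\Big\{\sum_{j\ge0}\Big(\sqrt{s_j}\,\xi_j\cdot u_j-\frac{s_j}2|u_j|^2\Big)+\sum_{j\ge1}\Big(\frac{\eta_j\cdot A_ju_j}\sigma-\frac{|A_ju_j|^2}{2\sigma^2}\Big)\Big\}\,\mathbb P(dx').$$
The normalized integrand is the posterior, and $\mathbb EF_s=-d\,f(m,s)$.

For fixed $x$, the gradient of $F_s$ in the standard Gaussian variables $(\xi_j,\eta_j,\sqrt dA_j)$ has norm at most
$$C\sqrt d+C\sum_{j\ge1}\big(|\eta_j|+\sqrt d\,\|A_j\|\big).$$
The Gaussian Poincaré inequality gives conditional variance $O(d)$. If $m=0$, the gradient is at most $C\sqrt d$, so deviations of order $d$ have exponentially small probability.

The gradient in $x$ has expected norm $O(\sqrt d)$ on the product of balls containing the support. Hence $\mathbb E[F_s\mid x]$ extends to a $C\sqrt d$-Lipschitz function, and the concentration property applies. For every $\delta>0$, it follows that
$$|F_s+d\,f(m,s)|\le\delta d \tag{10}$$
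with the probability stated in the lemma. The same holds at $s^\pm$.

Now let $x'$ be the posterior sample. The pairs $(x',\text{data})$ and $(x,\text{data})$ have the same law, so $\xi_i-\sqrt{s_i}u_i$ is standard Gaussian. Comparing its squared norm with $|\xi_i|^2$ gives
$$\sqrt{s_i}\,\xi_i\cdot u_i=s_i|u_i|^2/2+O(\delta d)$$
except with exponentially small probability. Passing from $s$ to $s^\pm$ therefore changes the exponent by
$$Z^\pm=\pm\eta\sqrt{s_i}\,\xi_i\cdot u_i-(\pm2\eta+\eta^2)\frac{s_i|u_i|^2}2=\mp\eta(1\pm\eta)\frac{s_i|u_i|^2}2+O(\delta d).$$
The posterior average of $e^{Z^\pm}$ equals $e^{F_{s^\pm}-F_s}$. By Markov's inequality, $Z^\pm\le F_{s^\pm}-F_s+\delta d$ except with probability $e^{-\delta d}$. Combine this with (10) and (2), and take $\delta$ small. We obtain
$$\frac{2+\eta}{1+\eta}E_i(s^+)-\eta\le\frac{|u_i|^2}d\le\frac{2-\eta}{1-\eta}E_i(s^-)+\eta.$$
This proves the first estimate.

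The variable $U=|u_i|^2/d$ is bounded. If the first estimate fails with probability $p$, it holds for any given conditional expectation of $U$, up to $C\sqrt p$, except with probability $\sqrt p$. The second estimate now follows from
$$d^{-1}|x_i-\bar x_i|^2=\mathbb E[U\mid x,\text{data}]-\tfrac12\mathbb E[U\mid\text{data}].\qquad\square$$

### B.2 The information in one row

**Lemma 2.** *A fresh row on block $i\ge1$ increases the mutual information by at most $\ell(E_i)/2$. If the left side of the inequality in Lemma 1 tends to zero in probability, the increase is $\ell(E_i)/2-o(1)$.*

*Proof.* Let the row be $(a,y)$. Let $p$ be the density of $y-a\cdot\bar x_i$ given $a$ and the data, and let $p_0$ be the $\mathcal N(0,\sigma^2+E_i)$ density. The averaged second moment of $p$ is $\sigma^2+E_i$. Hence the increase equals
$$\tfrac12\ell(E_i)-\mathbb E\,\mathrm{KL}(p\|p_0),$$
which proves the upper bound.

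Let $\Psi(t)$ be the conditional characteristic function of $a\cdot(x_i-\bar x_i)$. Integrating over $a$ gives
$$\mathbb E|\Psi(t)|^2=\mathbb Ee^{-t^2|x_i-x_i'|^2/(2d)},\qquad \mathbb E\Psi(t)=\mathbb Ee^{-t^2|x_i-\bar x_i|^2/(2d)}.$$
The hypothesis implies that $\mathbb E|\Psi(t)-e^{-t^2E_i/2}|^2\to0$. Plancherel's theorem and dominated convergence, with the factor $e^{-\sigma^2t^2}$, give $\mathbb E\|p-p_0\|_2^2\to0$.

Write the divergence as the integral of $p\log(p/p_0)-p+p_0$. On $[-T,T]$, this integrand is at most $(p-p_0)^2/p_0$, so its expected integral tends to zero. Outside $[-T,T]$, it is at most $C(1+y^2)p+p_0$, because $p\le(2\pi\sigma^2)^{-1/2}$. The averaged fourth moment of $p$ is bounded, so this part is uniformly small for large $T$. □

### B.3 The replica formula

Define
$$\psi_\beta(s)=\tfrac12\big[\sigma^2s-\beta-\beta\log(\sigma^2s/\beta)\big]\ge0.$$
A direct computation gives
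$$\min_{s>0}\big\{se/2+\psi_\beta(s)\big\}=\tfrac\beta2\ell(e),\qquad\text{attained at }s=\beta/(\sigma^2+e). \tag{11}$$

**Theorem 3 (Replica formula).** *Let $x$ be bounded and concentrated as above. Fix $0<\beta\le\alpha$ and a profile $a\in[0,\infty)^{H+1}$, and put $M=\lfloor\beta d\rfloor$. Then*
$$f(M\mathbf 1,a)=\min_{s\in(0,\infty)^H}\Big\{J(a+s)+\sum_{i=1}^H\psi_\beta(s_i)\Big\}+o(1),$$
*where $s$ is added to the levels of blocks $1,\dots,H$.*

*Proof.* The minimum exists because $\psi_\beta$ diverges at $0$ and at $\infty$. By (2), every minimizer satisfies
$$s_i=\beta/(\sigma^2+E_i(a+s)), \tag{12}$$
where the errors are computed with no rows.

**Upper bound.** Take a minimizer $s$ and an offset $w$ uniform on $[0,\delta]^H$. Start with no rows and levels $a+s+w$. For each $i$, repeat the following move $M$ times: lower level $i$ by $s_i/M$, then add one row to block $i$.

Let $E^-\le E^+$ be the errors of block $i$ before and after a lowering. By (2), Lemma 2 and (11), the move increases $d\,f$ by at most
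$$\tfrac12\ell(E^+)-\frac{s_i}{2\beta}E^-\le\frac{\psi_\beta(s_i)}\beta+\frac{s_i}{2\beta}(E^+-E^-).$$
The error is bounded and monotone in $w_i$, so the average of $E^+-E^-$ over $w_i$ is $O(1/(\delta d))$. Summing the moves gives
$$f(M\mathbf1,a)\le\mathbb E_wf(M\mathbf1,a+w)\le J(a+s)+\sum_i\psi_\beta(s_i)+C\delta+O(1/(\delta d)).$$
Let $d\to\infty$ and then $\delta\to0$.

**Lower bound.** Fix $\delta>0$. For $m\in\{0,\dots,M\}^H$, put $\beta_i=\delta+(M-m_i)/d$ and
$$V(m)=\min_{s\in(0,\infty)^H}\Big\{f(m,a+s)+\sum_i\psi_{\beta_i}(s_i)\Big\}.$$
Let $\mathbf1_i$ denote the $i$th unit vector. We claim that, uniformly over $m$ with $m_i\ge1$,
$$V(m-\mathbf1_i)\le V(m)+o(1/d). \tag{13}$$

Let $s$ attain $V(m)$, and let $E$ be the error of block $i$ there. Then $s_i=\beta_i/(\sigma^2+E)$, which is bounded above and away from zero. Minimality and concavity give, for $|h|\le s_i/2$,
$$-Ch^2\le f(m,a+s+h\mathbf1_i)-f(m,a+s)-hE/2\le0.$$
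By Lemma 2, deleting a row changes $f$ by $O(1/d)$. The function $h\mapsto f(m-\mathbf1_i,a+s+h\mathbf1_i)$ is concave. For small $h_0$, compare its derivative with its difference quotients on $[-2h_0,-h_0]$ and $[h_0,2h_0]$. This shows that, after the deletion, the error of block $i$ is
$$E+O\big(h_0+1/(dh_0)\big)\qquad\text{for all }|h|\le h_0.$$

Lemma 1 therefore applies to the model with the row deleted, with $\Gamma\le C\eta+o(1)$ for every small fixed $\eta$. Its error at $h=0$ is $E+o(1)$. Since $\eta$ is arbitrary, Lemma 2 yields
$$f(m,a+s)-f(m-\mathbf1_i,a+s)=\frac{\ell(E)}{2d}+o(1/d).$$
On the other hand, $\partial_\beta\psi_\beta(s)=\frac12\log(\beta/(\sigma^2s))$. So
$$\psi_{\beta_i+1/d}(s_i)-\psi_{\beta_i}(s_i)=\frac{\ell(E)}{2d}+O(d^{-2}).$$
Using $s$ as a candidate for $V(m-\mathbf1_i)$ proves (13).

Summing over all $HM$ rows gives $V(0)\le V(M\mathbf1)+o(1)$. The candidate $s_i=\delta/\sigma^2$ shows that $V(M\mathbf1)\le f(M\mathbf1,a)+HR^2\delta/(2\sigma^2)$.

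Finally, $V(0)$ uses a common rate $\beta'\ge\beta$ for large $d$. The function $J$ is monotone, and $\psi_\beta(s\beta/\beta')=(\beta/\beta')\psi_{\beta'}(s)$. Hence $V(0)$ is at least the minimum in the theorem. Let $d\to\infty$ and then $\delta\to0$. □

## C Gaussian copies dominate the observations

### C.1 Reduction to finitely many features

Truncate $\mu$ to an annulus and discretize it. For any $\delta>0$, this gives a finite sum $\tilde\gamma(a)=\sum_j\mu_j(1-\cos t_j\cdot a)$ with
$$|\gamma(a)-\tilde\gamma(a)|\le\delta(1+|a|^2).$$
All the laws in Theorem 1 are supported in the ball of radius $R\sqrt d$. Replacing $\gamma$ by $\tilde\gamma$ thus changes $\mathrm{ED}_n$ by at most $2\delta(1+4kR^2)$. It suffices to treat $\tilde\gamma$. Put
$$g(a)=\big(\sqrt{\mu_j/2}\,(\cos t_j\cdot a,\ \sin t_j\cdot a)\big)_j,\qquad \varphi(x)=\sqrt k\,(g(x_b))_{b\in\mathcal B}.$$
The Lipschitz constant of $\varphi$ is bounded, and its dimension and squared norm are $O(d)$. So $\varphi(x_H)$ can serve as the auxiliary block in Appendix B.

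For observations $V$, define the risk
$$\mathcal R_h(V)=d^{-1}\mathbb E\big|\varphi(x_h)-\mathbb E[\varphi(x_h)\mid V]\big|^2,\qquad\mathcal R=\mathcal R_H.$$
Since $\tilde\gamma(a-a')=|g(a)-g(a')|^2$, we have $\mathrm{ED}_n(q)=d^{-1}\mathbb E|\int\varphi\,dq-\int\varphi\,d\pi_n|^2$. If $q$ is computed from the warm start, $Y_{1:n}$ and independent randomness, orthogonality gives
$$\mathrm{ED}_n(q)=d^{-1}\mathbb E\Big|\varphi(x_n)-\int\varphi\,dq\Big|^2-\mathcal R_n(\text{warm start},Y_{1:n}). \tag{14}$$

### C.2 Removing side information

**Lemma 3.** *Let $z'$ be a copy of $x_h$ at level $\vartheta>0$, with noise independent of the states and of $(V,W)$. Then*
$$\mathcal R_h(V,z')\le\mathcal R_h(V,W)+C_\vartheta\,d^{-1}I(W;z'\mid V),$$
*where $C_\vartheta$ depends only on $g$, $k$ and $\vartheta$.*

*Proof.* Obtain $\tilde g$ by multiplying the components of $g$ at frequency $t_j$ by $e^{|t_j|^2/(2\vartheta)}$. Then $\tilde g(z_b')$ is a bounded unbiased estimate of $g(x_{h,b})$.

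Order the blocks and put $V_b=(V,z'_{<b})$. The noise of $z'_b$ is independent of $(x,V_b,W)$. So $\tilde g(z'_b)$ and $g(x_{h,b})$ have the same conditional means given $V_b$, and also given $(V_b,W)$. By Pinsker's inequality,
$$\mathbb E\big|\mathbb E[g(x_{h,b})\mid V_b,W]-\mathbb E[g(x_{h,b})\mid V_b]\big|^2\le2\|\tilde g\|_\infty^2\,I(W;z_b'\mid V_b).$$
The left side is the error of block $b$ given $V_b$ minus its error given $(V_b,W)$. The first error is at least the error given $(V,z')$. The second is at most the error given $(V,W)$. Sum over $b$ and use the chain rule. □

### C.3 The comparison

Set $\vartheta=(r-1)\beta/(3(\sigma^2+R^2))$, which does not depend on $H$. Let $z'_{1:H}$ be copies of the frames at level $\vartheta$.

**Theorem 4 (Domination).** *Under Assumption 1(i) and (iii), with $\beta,r,s^\star$ as in Section 3.3,*
$$\mathcal R(z^{s^\star})\le\mathcal R(Y^\beta_{1:H},z'_{1:H})+o(1).$$

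*Proof.* Let $W$ be a copy of $\varphi(x_H)$ at a small fixed level $\nu$. By (2), $I(x;W)\le C\nu d$. Write $J(\nu,s)$ and $e_i(\nu,s)$ for the information and errors given $(W,z^s)$. Put
$$F(\nu)=d^{-1}I(x;Y^\beta_{1:H},z'_{1:H},W).$$
Apply Theorem 3 with $a=(\nu,\vartheta\mathbf1)$, and let $s$ be a minimizer. Apply it again with $a=(0,\vartheta\mathbf1)$, using the same $s$ as a candidate. With $\tilde s=s+\vartheta\mathbf1$, concavity in $\nu$ gives
$$\frac\nu2\mathcal R(Y^\beta_{1:H},z'_{1:H})\ge F(\nu)-F(0)\ge J(\nu,\tilde s)-J(0,\tilde s)-o(1)\ge\frac\nu2\mathcal R(z^{\tilde s},W)-o(1). \tag{15}$$

It remains to remove $W$. Let $\bar s=s+2\vartheta\mathbf1$. Lemma 3 gives
$$\mathcal R(z^{\bar s})\le\mathcal R(z^{\tilde s},W)+C\nu.$$
Since $0\le J(\nu,\cdot)-J(0,\cdot)\le C\nu$, we also have
$$\frac\vartheta2e_i(\bar s)\le J(0,\tilde s+\vartheta\mathbf1_i)-J(0,\tilde s)\le\frac\vartheta2e_i(\nu,\tilde s)+C\nu.$$
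By (12), $s_i(\sigma^2+e_i(\nu,\tilde s))=\beta$. Consequently, for small $\nu$,
$$\bar s_i(\sigma^2+e_i(\bar s))\le\beta+2\vartheta(\sigma^2+R^2)+C\nu\le r\beta.$$
Then (4) gives $\bar s\le s^\star$, so $\mathcal R(z^{s^\star})\le\mathcal R(z^{\bar s})$. Combine this with (15), and let $d\to\infty$ and then $\nu\to0$. □

## D Proof of the filtering guarantee

### D.1 The algorithm attains the errors of the profile

We show that, for any $\delta>0$ and all but an $\varepsilon$-fraction of $\lambda\in[1,r]$,
$$d^{-1}\mathbb E|\hat x_n-x_n|^2\le e_H(s^\star)+\delta,\qquad d^{-1}\mathbb E\Big|\varphi(x_n)-\int\varphi\,dq_n\Big|^2\le\mathcal R(z^{s^\star})+\delta, \tag{16}$$
for large $d$ and all $n\le e^{cd}$.

Fix small $\eta,\nu>0$. Put $z=z^{\lambda s^\star}$, and let $W$ be a copy of $\varphi(x_H)$ at level $\lambda\nu$. The $H+2$ quantities $e_i(\lambda s^\star)$, $\mathcal R(z)$ and $\mathcal R(z,W)$ are bounded and nonincreasing in $\lambda$. For each of them, the drop between $(1-\eta)^2\lambda$ and $(1+\eta)^2\lambda$ has average at most $C\eta$ over $[1,r]$.

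Outside a fraction $C\sqrt\eta$ of the values of $\lambda$, all these drops are at most $\sqrt\eta$. Fix such a $\lambda$. Changing one level changes an error by no more than changing all levels, so Lemma 1 applies with $\Gamma\le\sqrt\eta$. Except with probability $e^{-cd}$,
$$d^{-1}|x_i-D_i(z)|^2\le e_i(s^\star)+C\sqrt\eta\qquad(1\le i\le H),$$
$$d^{-1}|\varphi(x_H)-\mathbb E[\varphi(x_H)\mid z,W]|^2\le\mathcal R(z^{s^\star})+C\sqrt\eta.$$
By Assumption 1(ii) and (iii), we may also require $|x_{H+1}-x_H|\le(\omega+\eta)\sqrt d$.

**The shift of the window.** An estimate of $x_i$ can be used for $x_{i+1}$, so $\sqrt{e_{i+1}}\le\sqrt{e_i}+\omega$. Moreover,
$$\sigma^2+(\sqrt e+\omega)^2\le\big(\sqrt{\sigma^2+e}+\omega\big)^2\le\kappa(\sigma^2+e). \tag{17}$$
Recall that $s_i^\star(\sigma^2+e_i(s^\star))=r\beta$ and $D_{H+1}=D_H$. On the event above, for $1\le i\le H$,
$$\lambda s_i^\star\big(\sigma^2+d^{-1}|x_{i+1}-D_{i+1}(z)|^2\big)\le r^2\kappa\beta+C\eta^{1/4}=\alpha/r^4+C\eta^{1/4}.$$
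For small $\eta$, this is below $\alpha/r^3$. Thus Theorem 2 applies with $p\le e^{-cd}$ and $s_-=\beta/(\sigma^2+R^2)$. Its constants do not depend on $\eta$ or $\nu$. The loss is bounded, so the first half of (16) follows once the exponent in $n\le e^{cd}$ is small enough.

**The features.** Apply Lemma 3 at level $\eta s_-$, and choose $\nu$ small in terms of $\eta$. This gives
$$\mathcal R(z^{(1+\eta)^2\lambda s^\star})\le\mathcal R(z,W)+\sqrt\eta.$$
By the choice of $\lambda$, it follows that
$$d^{-1}\mathbb E\big|\mathbb E[\varphi(x_H)\mid z,W]-\mathbb E[\varphi(x_H)\mid z]\big|^2=\mathcal R(z)-\mathcal R(z,W)\le2\sqrt\eta.$$
By Markov's inequality, the loss of $\mathbb E[\varphi(x_H)\mid z]$ exceeds $\mathcal R(z^{s^\star})+C\eta^{1/8}$ with $\mathbb P^\circ$-probability at most $2\eta^{1/4}+o(1)$. Apply Theorem 2 to this event and take $\eta$ small. This proves the second half of (16).

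### D.2 Comparison with the window posterior

By Theorem 4, $\mathcal R(z^{s^\star})\le\mathcal R(Y^\beta_{1:H})+o(1)$. By stationarity, $\mathcal R(Y^\beta_{1:H})$ is the risk of $\pi_n^{\beta,H}$. Equations (14) and (16) give (5).

### D.3 Comparison with the full filter

We first note that the copies $\zeta_m$ can simulate the other observations. Split $\zeta_m$ into two independent copies at level $S/2$. If $\|A_m\|\le2+\sqrt\alpha$, applying $A_m$ to the first copy and adding Gaussian noise produces $y_m$. Adding noise to the second produces $z'_m$, or a warm-start frame.

The norm bound fails with probability at most $e^{-d/2}$, independently of the states. Taking $c<1/2$, failures among $e^{cd}$ matrices change a bounded risk by $o(1)$. Failures in one window change its information by $o(d)$, since the information given the matrices is at most $Cd\sum_m(1+\|A_m\|^2)$.

Put $W=\zeta_{\le0}$. The chain rule and data processing give
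$$\sum_{h=1}^HI(W;z_h'\mid Y^\beta_{1:h},z'_{1:h-1})\le I(W;Y^\beta_{1:H},z'_{1:H})\le dB_H+o(d).$$
Choose an $h$ whose term is at most the average. By stationarity and Lemma 3,
$$\mathcal R_H(Y^\beta_{1:H},z'_{1:H})\le\mathcal R_h(Y^\beta_{1:h},z'_{1:h})\le\mathcal R_h(W,Y^\beta_{1:h})+C_\vartheta B_H/H+o(1).$$
Shift time by $n-h\ge0$. The copies $\zeta_{\le n-h}$ simulate the warm start and all earlier observations. Hence $\mathcal R_h(W,Y^\beta_{1:h})$ is at most the risk of $\pi_n^\beta$, plus $o(1)$. Theorem 4, (14) and (16) give (6), with $C_\star=C_\vartheta$.

### D.4 The filter mean

For $1\le h\le H$, define
$$\Phi_h=\min_{s\in(0,\infty)^h}\Big\{J(s)+\sum_{i\le h}\psi_\beta(s_i)\Big\},$$
where $J$ refers to $h$ consecutive frames. Put $\Phi_0=0$. Let $s$ attain $\Phi_h$, and use $s_{1:h-1}$ as a candidate for $\Phi_{h-1}$. By concavity and (11),
$$\Phi_h-\Phi_{h-1}\ge\tfrac12s_he_h(s)+\psi_\beta(s_h)\ge\tfrac\beta2\ell(e_h(s)).$$
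Pad $s$ with $H-h$ zeros on the left. By stationarity and (12), the padded profile satisfies the hypothesis of (4). Hence $e_h(s)\ge e_H(s^\star)$. Summing over $h$ and applying Theorem 3 gives
$$\tfrac12\beta H\,\ell(e_H(s^\star))\le\Phi_H\le d^{-1}I(x_{1:H};Y_{1:H})+o(1).$$
Together with (16), this yields
$$\ell\big(d^{-1}\mathbb E|\hat x_n-x_n|^2\big)\le\frac{2\,I(x_{1:H};Y_{1:H})}{\beta Hd}+\frac\varepsilon2. \tag{18}$$

With $W=\zeta_{\le0}$, the chain rule gives
$$I(x_{1:H};Y_{1:H})=I(W;Y_{1:H})+\sum_{h=1}^HI(x_h;Y_h\mid W,Y_{1:h-1}).$$
By the simulation in Section D.3, the first term is at most $dB_H+o(d)$. The same simulation shows that the error of $x_{h-1}$ given $(W,Y_{1:h-1})$ is at most $P_n+o(1)$. The forecast error of $x_h$ is therefore at most $(\sqrt{P_n}+\omega)^2+o(1)$.

The upper bound in Lemma 2 holds for arbitrary conditioning data. With (17), it bounds each summand by
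$$\tfrac12\alpha d\big(\ell(P_n)+\log\kappa\big)+o(d).$$
Substituting into (18) proves (7) and completes the proof of Theorem 1. □
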